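# Alternating Direction Method of Multipliers for Nondegenerate Quadratic Programs: The Shape of the Rate as a Function of the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how the asymptotic convergence factor $\rho(\beta)$ of the alternating direction method of multipliers (ADMM) can depend on the step size $\beta$ for one fixed strictly convex quadratic program (QP). Under strict complementarity we determine the possible shapes of the speed $-\log\rho(\beta)$. On a compact interval, a continuous function is a uniform limit of rescaled speed curves if and only if it is a nonnegative mixture of $\beta$, $1/\beta$ and the functions $\log|(\beta+t)/(\beta-t)|$, $t>0$. If, in addition, some constraint is active and the solution is not a vertex, we bound the area, on a logarithmic axis, between the speed and the speed guaranteed by the proximal point error bound. The bound is $\pi\arctan(1/c)$, where $c$ is the smallest error-bound constant over all step sizes, and it is sharp for every $c$. Without strict complementarity, a QP in two variables can have a discontinuous rate and no optimal step size.

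## I. INTRODUCTION

ADMM is a standard method for the QPs of model predictive control, and its speed depends strongly on a scalar step size $\beta$. Raghunathan and Di Cairano [1] studied the version that alternates a linear solve with a projection onto the feasible set. They bounded its convergence factor using the Hessian $Q$ alone, and found that $\beta^*=\sqrt{\lambda_{\min}(Q)\lambda_{\max}(Q)}$ minimizes the bound. Related bounds, and their tightness over classes of problems, are in [2]–[5].

Less is known about a single problem. Near a nondegenerate solution the iteration is linear, so its rate is a spectral radius [6], [7]. That radius has been optimized in closed form for distributed problems with special structure [8], and numerically for linear-quadratic problems [9]. The spectrum of the iteration is studied in [10], and rates based on error bounds are given in [11]. The experiments in [1] sweep $\beta$ on individual QPs and find one valley near $\beta^*$. This suggests a question that we have not seen posed: *which curves can the rate of a fixed QP trace as $\beta$ varies?*

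In this paper we answer it, up to vertical scaling and uniform limits, for QPs with strict complementarity. The possible curves of $-\log\rho(\beta)$ are exactly the restrictions to the real axis of nonnegative superharmonic functions on the right half-plane (Theorem 1). Thus there can be any number of locally optimal step sizes, of essentially arbitrary location and quality. On the other hand, a speed that holds on an interval gives a sharp guarantee at every other step size. Theorem 2 controls the vertical scale by a sharp bound on the area under the curve. All results concern the asymptotic rate, not the iteration count at a given tolerance.

Several ideas come from elsewhere. Subharmonicity of the spectral radius is due to Vesentini [12]. Our construction is modeled on a string damped at one end, whose decay rate has a logarithmic singularity at the matched damping [13]. The area bound is in the spirit of the Bode–Fano limit on impedance matching [14].

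Section II expresses the rate through a matrix that depends simply on $\beta$. Section III characterizes the shapes, and Section IV proves the area bound. A QP in two variables is worked out in Section V, and Section VI concludes.

*Notation:* $\mathbb P_{\mathcal Y}$ is the Euclidean projection onto $\mathcal Y$, $\|\cdot\|$ is the 2-norm, and $\operatorname{spec}X$ is the spectrum of $X$. The open right half-plane is $\mathbb H$, and its Green function is
$$g(\beta,\xi)=\log\left|\frac{\beta+\bar\xi}{\beta-\xi}\right|.$$
Throughout, $\mathcal J\subset(0,\infty)$ is a compact interval of positive length. Standard facts of potential theory are taken from [15].

## II. ADMM ON A FIXED QUADRATIC PROGRAM

Let $Q\succ0$, let $\mathcal Y=\{y\in\mathbb R^n: Ay\le b\}$ be nonempty, and consider
$$\min_y\ \tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad y\in\mathcal Y. \tag{1}$$
Let $y^*$ be the solution and $\lambda^*=Qy^*+q$. With $M=(I+Q/\beta)^{-1}$, the iteration of [1] is
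$$y^{k+1}=M(w^k+\tilde\lambda^k-q/\beta),\quad w^{k+1}=\mathbb P_{\mathcal Y}(y^{k+1}-\tilde\lambda^k),\quad \tilde\lambda^{k+1}=\tilde\lambda^k+w^{k+1}-y^{k+1}.$$
In the variable $v^k=y^{k+1}-\tilde\lambda^k$ it reads
$$v^{k+1}=M\,\mathbb P_{\mathcal Y}(v^k)+(I-M)\big(v^k-\mathbb P_{\mathcal Y}(v^k)\big)-Mq/\beta. \tag{2}$$
As shown in [1], this map is a contraction with factor at most $(1+\|2M-I\|)/2$, because $2\mathbb P_{\mathcal Y}-I$ is nonexpansive. Its fixed point is $v^*=y^*-\lambda^*/\beta$. We define the *rate* and the *speed* by
$$\rho(\beta)=\sup_{v^0}\ \limsup_{k\to\infty}\|v^k-v^*\|^{1/k},\qquad \gamma(\beta)=-\log\rho(\beta).$$

*Assumption 1:* Strict complementarity holds, that is, $-\lambda^*$ is in the relative interior of the normal cone of $\mathcal Y$ at $y^*$.

For fixed $Q$ and $\mathcal Y$, this fails only for $q$ in a finite union of hyperplanes.

Let $\mathcal V$ be the null space of the rows of $A$ active at $y^*$. Partition $Q$ in an orthonormal basis adapted to $\mathcal V\oplus\mathcal V^\perp$, and put
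$$E=Q_{11}^{-1},\quad C=Q_{11}^{-1}Q_{12},\quad F=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12},\qquad H_\beta=\begin{pmatrix}\beta E&C\\-C^T&F/\beta\end{pmatrix}. \tag{3}$$
One block is absent if $\mathcal V$ is $\{0\}$ or $\mathbb R^n$. The next lemma is the known local linearization [6], [7], written with a partial inverse in the sense of Spingarn [16].

*Lemma 1:* Suppose Assumption 1 holds. For $v^k$ near $v^*$ we have $v^{k+1}-v^*=H_\beta(v^k-v^{k+1})$. Moreover,
$$\gamma(\beta)=\min_{u\in\operatorname{spec}H_\beta}\log|1+1/u|. \tag{4}$$

*Proof:* Let $e=v^k-v^*=(e_1,e_2)$ be small. Then $y^*+(e_1,0)$ is feasible and has the same active rows as $y^*$. The vector $-\lambda^*/\beta+(0,e_2)$ stays in the normal cone, whose span is $\mathcal V^\perp$. Hence $\mathbb P_{\mathcal Y}(v^k)=y^*+(e_1,0)$, and the next error is
$$e^+=M(e_1,-e_2)+(0,e_2).$$
With $d=e-e^+$, this is equivalent to $Q(e_1^+,-d_2)=\beta(d_1,-e_2^+)$. Solving for $e^+$ gives $e^+=H_\beta d$, so
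$$e^+=T_\beta e,\qquad T_\beta=(I+H_\beta)^{-1}H_\beta .$$
Since (2) is a contraction, every trajectory enters and remains in a ball where this holds. Thus $\rho(\beta)$ is the spectral radius of $T_\beta$, whose eigenvalues are $u/(1+u)$. ∎

Every triple $(E,F,C)$ with $E,F\succ0$ occurs. It comes from the QP
$$Q=\begin{pmatrix}E^{-1}&E^{-1}C\\C^TE^{-1}&F+C^TE^{-1}C\end{pmatrix},\qquad q=(0,\mathbf 1),\qquad \mathcal Y=\{(y_1,y_2):y_2\ge0\}, \tag{5}$$
which is strictly feasible, has $y^*=0$, and satisfies Assumption 1.

Formula (4) also makes sense for complex step sizes.

*Lemma 2:* Formula (4) defines a positive continuous function on $\overline{\mathbb H}\setminus\{0\}$. It satisfies $\gamma(\bar\beta)=\gamma(\beta)$ and is superharmonic in $\mathbb H$.

*Proof:* For $\operatorname{Re}\beta\ge0$ the Hermitian part of $H_\beta$ is positive semidefinite. Also
$$\det H_\beta=\det(\beta E)\det\big((F+C^TE^{-1}C)/\beta\big)\ne0 .$$
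So each eigenvalue has $u\ne0$ and $\operatorname{Re}u\ge0$, which gives positivity and continuity. The symmetry holds because $E,F,C$ are real. Finally, $T_\beta$ is holomorphic in $\mathbb H$, and the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [12]. ∎

## III. SHAPE OF THE SPEED CURVE

We show that the possible shapes are the functions
$$\phi(\beta)=\frac{p_0}{\beta}+p_\infty\beta+\int_0^\infty\log\left|\frac{\beta+t}{\beta-t}\right|d\nu(t),\qquad p_0,p_\infty\ge0,\quad \nu\ge0. \tag{6}$$
It is convenient to normalize the kernel as
$$\tilde g(\beta,t)=\frac{1+t^2}{2t}\,g(\beta,t),\qquad \tilde g(\beta,0)=1/\beta,\qquad \tilde g(\beta,\infty)=\beta.$$
This is a continuous map from $\mathcal J\times[0,\infty]$ to $(0,\infty]$, so it is bounded away from zero. A function (6) that is finite on $\mathcal J$ therefore equals $\int\tilde g(\beta,t)\,d\tilde\nu(t)$ for a finite measure $\tilde\nu\ge0$ on $[0,\infty]$.

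### A. Necessary Condition

*Lemma 3:* A nonnegative superharmonic function $U\not\equiv\infty$ on $\mathbb H$ has the form (6) on $(0,\infty)$. If $U=\int g(\cdot,\xi)\,d\mu(\xi)$, one can take $p_0=p_\infty=0$ and $\nu((0,\infty))\le\mu(\mathbb H)$.

*Proof:* By the Riesz and Herglotz theorems, there are $p_\infty\ge0$ and measures $\chi,\mu\ge0$ such that, for $\beta>0$,
$$U(\beta)=p_\infty\beta+\int_{\mathbb R}\frac{\beta\,d\chi(\tau)}{\beta^2+\tau^2}+\int_{\mathbb H}g(\beta,\xi)\,d\mu(\xi).$$
By Tonelli's theorem it suffices to treat each kernel.

Since $g(\beta,\xi)=g(\beta,\bar\xi)$ for real $\beta$, we need only consider $\operatorname{Im}\xi>0$. Let $P(\xi,t)=\operatorname{Im}\xi/(\pi|t-\xi|^2)$. Apply the classical identity $\log|\xi-x|=\int_{\mathbb R}\log|t-x|\,P(\xi,t)\,dt$ at $x=\pm\beta$ to get
$$g(\beta,\xi)=\int_0^\infty g(\beta,t)\,[P(\xi,t)-P(\xi,-t)]\,dt .$$
The bracket is nonnegative for $\xi\in\mathbb H$ and has integral at most 1. Dividing by $2\operatorname{Re}\xi$ and letting $\xi\to i\tau$, $\tau>0$, gives
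$$\frac{\beta}{\beta^2+\tau^2}=\frac2\pi\int_0^\infty g(\beta,t)\,\frac{t\tau\,dt}{(t^2+\tau^2)^2}.$$
An atom of $\chi$ at $0$ contributes $p_0/\beta$. ∎

*Lemma 4:* If functions of the form (6) converge uniformly on $\mathcal J$ to a finite continuous function $\phi$, then $\phi$ has the form (6) on $\mathcal J$.

*Proof:* The measures $\tilde\nu_j$ eventually have bounded mass, so a subsequence converges weakly to some $\tilde\nu$. Put $U=\int\tilde g\,d\tilde\nu$. Lower semicontinuity of the kernel gives $U\le\phi<\infty$ on $\mathcal J$. In particular $\tilde\nu$ has no atom in $\mathcal J$.

Fix $\beta_0\in\mathcal J$ and an interval $B\subset\mathcal J$ containing it. The average $\tilde g_B(t)$ of $\tilde g(\beta,t)$ over $\beta\in B$ is finite and continuous on $[0,\infty]$. Hence the average of $\phi$ over $B$ equals $\int\tilde g_B\,d\tilde\nu$.

The average of $-\log|\beta-t|$ over $B$ is at most $-\log|\beta_0-t|+1+\log4$. This follows by treating the cases $|\beta_0-t|\ge2|B|$ and $|\beta_0-t|<2|B|$ separately. So $\tilde g_B$ is bounded by a fixed multiple of $\tilde g(\beta_0,\cdot)$. Shrinking $B$ to $\beta_0$ and using dominated convergence gives $\phi(\beta_0)=U(\beta_0)$. ∎

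### B. Construction of QPs

Let $\mathcal S$ be the set of continuous functions $\phi$ on $\mathcal J$ with the following property: for every $\epsilon>0$ and *every* sufficiently small $\delta>0$, some QP of the form (5) has $|\gamma/\delta-\phi|\le\epsilon$ on $\mathcal J$.

The set $\mathcal S$ is closed under positive multiples and uniform limits. It is also closed under finite minima, because the speed of a direct sum of QPs is the minimum of their speeds.

In the next two proofs we apply Hurwitz's theorem on the zeros of convergent polynomials. The polynomials also converge along every convergent sequence of step sizes in $\mathcal J$, so the resulting limits are uniform on $\mathcal J$.

The first lemma uses resonance to remove the block structure of (3).

*Lemma 5:* The constant 1 belongs to $\mathcal S$. If $E,F\succeq0$ and $K=-K^T$ are real $m\times m$ matrices, then $\mathcal S$ also contains
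$$\alpha(\beta)=\min\{\operatorname{Re}s:\ s\in\operatorname{spec}(K+\beta E+F/\beta)\}.$$

*Proof:* First let $E,F\succ0$. Put $\hat E=E\oplus E$, $\hat F=F\oplus F$, and define the symmetric matrix $\Omega=\begin{pmatrix}0&K\\-K&0\end{pmatrix}$. For $\omega>0$, take the QP (5) with triple $(2\hat E,2\hat F,\omega I+\Omega)$.

Write $D_\pm=\beta\hat E\pm\hat F/\beta$. Conjugating by the unitary matrix $\frac1{\sqrt2}\begin{pmatrix}I&I\\iI&-iI\end{pmatrix}$ turns $H_\beta$ into
$$\begin{pmatrix}i\omega I+D_++i\Omega&D_-\\D_-&-i\omega I+D_+-i\Omega\end{pmatrix}.$$
Consequently, as $\omega\to\infty$,
$$(-2i\omega)^{-2m}\det\big(H_\beta-(i\omega+s)I\big)\longrightarrow\det(D_++i\Omega-sI).$$
The same conjugation, at half the size, shows that $D_++i\Omega$ is similar to the direct sum of $K+\beta E+F/\beta$ and its transpose.

Thus $2m$ eigenvalues of $H_\beta$ have the form $i\omega+s+o(1)$, where $s$ runs twice through $\operatorname{spec}(K+\beta E+F/\beta)$. The other $2m$ are their conjugates. Since
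$$\log|1+1/u|=\tfrac12\log\Big(1+\frac{1+2\operatorname{Re}u}{|u|^2}\Big),$$
we obtain $2\omega^2\gamma\to1+2\alpha$ uniformly on $\mathcal J$. Taking $\delta=1/(2\omega^2)$ shows that $1+2\alpha\in\mathcal S$.

Adding $\eta I$ to $E$ and $F$ changes $\alpha$ by $\eta(\beta+1/\beta)$. Letting $\eta\to0$ extends the conclusion to semidefinite $E,F$. The zero triple gives $1\in\mathcal S$. Multiplying the triple by $t$ gives $\alpha+1/(2t)\in\mathcal S$, and we let $t\to\infty$. ∎

The second lemma builds a discrete ring in which a wave passes $m$ absorbers in turn. The $i$th absorber multiplies it by $(\beta-t_i)/(\beta+t_i)$.

*Lemma 6:* Let $L>0$ and $t_1,\dots,t_m>0$, with repetitions allowed, and put $G=\sum_i g(\cdot,t_i)$. Then $\min\{L,G\}\in\mathcal S$.

*Proof:* For a real vector $f$, let $K_{ij}=\operatorname{sign}(j-i)f_if_j$. The matrices $K\pm ff^T$ are triangular, and a determinant is affine along a rank-one perturbation. Therefore
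$$2\det(K+\operatorname{diag}(d))=\prod_i(d_i+f_i^2)+\prod_i(d_i-f_i^2). \tag{7}$$

Use size $m+\ell$, with $\ell\ge2$ and a parameter $\Lambda>0$. Set $f_i^2=\Lambda$ for $i\le m$ and $f_i=1$ otherwise. Set $E=\operatorname{diag}(\Lambda/t_1,\dots,\Lambda/t_m,0,\dots,0)$ and $F=0$. By (7), the eigenvalues of $K+\beta E$ are the roots of
$$(1-s)^\ell\prod_{i=1}^m\big(\Lambda(\beta/t_i+1)-s\big)+(-1-s)^\ell\prod_{i=1}^m\big(\Lambda(\beta/t_i-1)-s\big). \tag{8}$$
We let $\Lambda\to\infty$ and locate the roots on two scales.

*Large roots.* Substitute $s=\Lambda s'$ and divide by $\Lambda^{m+\ell}$. By (7), the limit is
$$2(-s')^\ell\det\big(K_0+\operatorname{diag}(\beta/t_i)-s'I\big),$$
where $K_0$ is the $m\times m$ skew matrix with entries $\operatorname{sign}(j-i)$. The roots of this determinant have real part at least $\min_i\beta/t_i>0$. So $m$ roots of (8) have real part tending to $+\infty$.

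*Bounded roots.* Divide (8) by $\Lambda^m\prod_i(\beta/t_i+1)$. The limit is
$$(1-s)^\ell+(-1-s)^\ell r,\qquad r=\prod_i\frac{\beta-t_i}{\beta+t_i}.$$
Since $|r|=e^{-G}<1$, this polynomial has degree $\ell$. Its roots are $s=(1-\zeta)/(1+\zeta)$ with $\zeta^\ell=(-1)^{\ell+1}r$, and they satisfy
$$\operatorname{Re}s=\frac{1-|\zeta|^2}{|1+\zeta|^2}.$$

Let $\alpha_\ell$ be the least of these real parts. Lemma 5 and the limit $\Lambda\to\infty$ give $\alpha_\ell\in\mathcal S$. Every $\zeta$ has modulus $e^{-G/\ell}$, and if $r\neq0$ one of them has $|\arg\zeta|\le\pi/\ell$. Hence
$$\tanh\frac G{2\ell}\ \le\ \alpha_\ell\ \le\ \frac{\tanh(G/2\ell)}{\cos^2(\pi/2\ell)},$$
which also holds when $G=\infty$. So $\min\{L,2\ell\alpha_\ell\}\in\mathcal S$ converges uniformly to $\min\{L,G\}$ as $\ell\to\infty$. ∎

### C. Characterization

*Theorem 1:* For a continuous function $\phi:\mathcal J\to[0,\infty)$, the following are equivalent.

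1. There are QPs satisfying Assumption 1, with speeds $\gamma_j$, and numbers $\delta_j>0$ such that $\gamma_j/\delta_j\to\phi$ uniformly on $\mathcal J$.
2. $\phi$ is the restriction of a nonnegative superharmonic function on $\mathbb H$.
3. $\phi$ has the form (6) on $\mathcal J$.

When these hold, the QPs can be taken of the form (5), with $\beta^*=\sqrt{\lambda_{\min}(Q)\lambda_{\max}(Q)}$ equal to any prescribed positive number.

*Proof:* Lemma 3 shows that 2 implies 3. Conversely, (6) extends to the superharmonic function
$$p_0\operatorname{Re}(1/\beta)+p_\infty\operatorname{Re}\beta+\int g(\beta,t)\,d\nu(t).$$
Lemmas 2–4 show that 1 implies 3. It remains to prove that $\phi=\int\tilde g\,d\tilde\nu$ belongs to $\mathcal S$.

Fix $\epsilon>0$ and $\beta_0\in\mathcal J$, and put $\epsilon'=\epsilon/(1+\tilde\nu([0,\infty]))$. The kernels $\tilde g_L=\min\{\tilde g,L\}$ are finite and continuous. By Dini's theorem there is an $L$ with $\int\tilde g_L\,d\tilde\nu\ge\phi-\epsilon$ on $\mathcal J$.

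Partition $[0,\infty]$ into finitely many nondegenerate intervals $B_i$, on each of which $\tilde g_L(\beta,\cdot)$ varies by at most $\epsilon'$ for all $\beta\in\mathcal J$. Choose $t_i\in B_i\cap(0,\infty)$ with
$$\tilde g(\beta_0,t_i)\le\inf_{t\in B_i}\tilde g(\beta_0,t)+\epsilon' .$$
Then $U=\sum_i\tilde\nu(B_i)\,\tilde g(\cdot,t_i)$ satisfies $U\ge\phi-2\epsilon$ on $\mathcal J$ and $U(\beta_0)\le\phi(\beta_0)+\epsilon$.

Increase the coefficients of the functions $g(\cdot,t_i)$ in $U$ slightly, so that they become positive rationals while $U(\beta_0)<\phi(\beta_0)+2\epsilon$. Now $U$ is a positive multiple of a sum as in Lemma 6, and therefore
$$V=\min\{U,\,1+\max\phi\}\in\mathcal S .$$
We have $V\ge\phi-2\epsilon$ on $\mathcal J$ and $V<\phi+2\epsilon$ near $\beta_0$. By compactness, the minimum of finitely many such functions is within $2\epsilon$ of $\phi$ on $\mathcal J$. Hence $\phi\in\mathcal S$.

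To make $\beta^*$ equal a given $\beta^\circ$, append two uncoupled variables: a free one with Hessian entry $\beta^\circ R$, and a sign-constrained one with entry $\beta^\circ/R$. For large $R$ these entries are the extreme eigenvalues of $Q$. The new speeds are $\log(1+\beta^\circ R/\beta)$ and $\log(1+\beta R/\beta^\circ)$, so for large $R$ they do not change the minimum (4) on $\mathcal J$. ∎

The theorem describes shape only: the QPs that realize a given shape may be large and slowly convergent. It also shows that the limiting shapes form a convex cone, which is not apparent from (4).

*Corollary 1:* Let $\beta_1,\dots,\beta_m$ be distinct interior points of $\mathcal J$, and let $s_1,\dots,s_m,\epsilon>0$. There are $\delta>0$ and a QP of the form (5) such that:

- $\gamma/\delta$ has a local maximum within $\epsilon$ of each $\beta_i$, of height within $\epsilon$ of $s_i$;
- $\gamma/\delta\le\epsilon$ at all points of $\mathcal J$ at distance at least $\epsilon$ from every $\beta_i$.

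*Proof:* We may decrease $\epsilon$ until $3\epsilon<\min_is_i$ and the intervals $[\beta_i-\epsilon,\beta_i+\epsilon]$ are disjoint and contained in $\mathcal J$. The function
$$\phi=\sum_is_i\min\{1,g(\cdot,\beta_i)/L\}$$
is continuous and superharmonic. For large $L$, its maximum on the $i$th interval is within $\epsilon/2$ of $s_i$, and it is at most $\epsilon/2$ off the interiors of the intervals. Approximate it within $\epsilon/2$ by Theorem 1. ∎

So the speed at one step size gives no positive lower bound, proportional to it, at any other. The speed on an interval does.

*Corollary 2:* Suppose Assumption 1 holds. Let $0<\beta_1<\beta_2$ and
$$\mathcal E(x)=\int_0^x\frac{ds}{\sqrt{(1-s^2)(1-s^2\beta_1^2/\beta_2^2)}} .$$
For every $\beta>0$ outside $[\beta_1,\beta_2]$,
$$\gamma(\beta)\ \ge\ \frac{\mathcal E(\min\{\beta/\beta_1,\ \beta_2/\beta\})}{\mathcal E(1)}\ \min_{[\beta_1,\beta_2]}\gamma . \tag{9}$$
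The factor is best possible for all $\beta,\beta_1,\beta_2$.

*Proof:* Let $W$ be the harmonic measure of the slit $[\beta_1,\beta_2]$ in $\mathbb H$, extended by 1 on the slit. The map $\beta\mapsto\mathcal E(\beta/\beta_1)$ sends the first quadrant conformally onto a rectangle. The imaginary axis goes to the left side, the slit to the right side, and the rest of the positive axis to the horizontal sides.

By reflection, $W=\operatorname{Re}\mathcal E(\beta/\beta_1)/\mathcal E(1)$ in that quadrant. On the real axis outside the slit, this is the factor in (9). Lemma 2 and the minimum principle give (9). Since $W$ is continuous and superharmonic in $\mathbb H$, Theorem 1 gives sharpness. ∎

As the interval shrinks, $\mathcal E(1)\sim\frac12\log\frac{\beta_2}{\beta_2-\beta_1}$. Thus the guarantee depends only logarithmically on the width of the interval.

## IV. AREA UNDER THE SPEED CURVE

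We now bound the height of the curve. In this section we also make the following assumption.

*Assumption 2:* $0<\dim\mathcal V<n$, that is, some nontrivial constraint is active and $y^*$ is not a vertex.

By Lemma 1, $a(\beta)=\|H_\beta\|$ is the best constant in the local error bound
$$\|v^{k+1}-v^*\|\le a(\beta)\,\|v^{k+1}-v^k\| .$$
ADMM is a proximal point method [17]. Rockafellar's theorem [18, Thm. 2] turns such a bound into the convergence factor $a/\sqrt{1+a^2}$. Accordingly, we define
$$\gamma_0(\beta)=\tfrac12\log\big(1+a(\beta)^{-2}\big),\qquad c=\min_{\beta>0}a(\beta),\qquad m_c=\frac2\pi\arctan\frac1c .$$
The inequality $\gamma\ge\gamma_0$ on $(0,\infty)$ also follows from (4), since $\operatorname{Re}u\ge0$ and $|u|\le a$.

The next lemma shows that the guaranteed speed is the true speed at an imaginary step size.

*Lemma 7:* Suppose Assumptions 1 and 2 hold. Then $\gamma(\pm i\tau)=\gamma_0(\tau)$ for $\tau>0$. Moreover, as $\delta\downarrow0$,
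$$\int_{\mathbb R}\big[\gamma(e^{x+i(\pi/2-\delta)})-\gamma_0(e^x)\big]dx\ \le\ 2\delta\arctan(1/c)+O(\delta^2). \tag{10}$$

*Proof:* Define
$$N(\tau)=\operatorname{diag}(I,-I)H_\tau=\begin{pmatrix}\tau E&C\\C^T&-F/\tau\end{pmatrix}.$$
For every complex $\tau\ne0$, conjugation by $\operatorname{diag}(I,iI)$ turns $H_{i\tau}$ into $iN(\tau)$. For $\tau>0$, the matrix $N(\tau)$ is symmetric with norm $a(\tau)$. The first claim now follows from (4).

Since $N'(\tau)\succ0$, the extreme eigenvalues $\sigma_-(\tau)<0<\sigma_+(\tau)$ of $N(\tau)$ are increasing. Also $\sigma_+\to\infty$ as $\tau\to\infty$, and $\sigma_-\to-\infty$ as $\tau\to0$. So there is a unique $\tau_0$ with $\sigma_+(\tau_0)=-\sigma_-(\tau_0)$, and this common value is $c$.

Let $\sigma=\sigma_-$ below $\tau_0$ and $\sigma=\sigma_+$ above it, and put
$$\psi(x)=\log\big(1-i/\sigma(e^x)\big).$$
Then $\operatorname{Re}\psi(x)=\gamma_0(e^x)$ and $\operatorname{Im}\psi=-\arctan(1/\sigma)$. The imaginary part increases by $\arctan(1/c)$ on each side of $\log\tau_0$.

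By Rellich's theorem [19, Ch. II, §6], the eigenvalues of a real-analytic symmetric family can be labeled analytically. Apply it to $N(\tau)$ at each $\tau>0$, to $\tau N(\tau)$ at $\tau=0$, and to $N(\tau)/\tau$ as a function of $1/\tau$ at $1/\tau=0$. Distinct analytic branches have isolated crossings. Hence $\mathbb R$ splits into finitely many intervals, on each of which $\psi$ comes from one branch.

On the two unbounded intervals, $\psi$ is an analytic function of $e^{-|x|}$ that vanishes at 0. So each piece of $\psi$ extends holomorphically to a neighborhood of fixed width of its interval, with $\psi''=O(e^{-|\operatorname{Re}x|})$. The continued branch remains an eigenvalue of $N$. By (4), for small $\delta$,
$$\gamma(ie^{x-i\delta})\le\operatorname{Re}\psi(x-i\delta)=\gamma_0(e^x)+\delta\operatorname{Im}\psi'(x)+O(\delta^2e^{-|x|}).$$
Integrating over $x$ gives (10). ∎

*Theorem 2:* Suppose Assumptions 1 and 2 hold. There is a measure $\nu\ge0$ on $(0,\infty)$, of mass at most $m_c$, such that for all $\beta>0$
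$$\gamma(\beta)=\frac2\pi\int_0^\infty\frac{\beta\,\gamma_0(\tau)}{\beta^2+\tau^2}\,d\tau+\int_0^\infty\log\left|\frac{\beta+t}{\beta-t}\right|d\nu(t). \tag{11}$$
Consequently,
$$\int_0^\infty\big(\gamma(\beta)-\gamma_0(\beta)\big)\frac{d\beta}{\beta}\ \le\ \pi\arctan\frac1c\ <\ \frac{\pi^2}2 . \tag{12}$$
For every $c>0$, the supremum of the left side over such QPs is $\pi\arctan(1/c)$, already for $n=2$.

*Proof:* *Representation.* As $\beta\to0$ or $\beta\to\infty$ in $\overline{\mathbb H}$, some eigenvalue of $H_\beta$ tends to infinity, so $\gamma\to0$. Thus $\gamma$ is continuous on the compactified half-plane.

By Lemma 7, its greatest harmonic minorant is the Poisson integral $h$ of the boundary values $\gamma_0(|\tau|)$. The Riesz decomposition gives
$$\gamma=h+\int g(\cdot,\xi)\,d\mu(\xi),$$
where $\mu\ge0$ is symmetric under conjugation. On the positive axis, $h$ is the first term of (11). By Lemma 3, it remains to show that $\mu(\mathbb H)\le m_c$.

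Write $\beta=e^{x+i\theta}$, which maps the strip $|\theta|<\pi/2$ onto $\mathbb H$. The Poisson kernels of the strip are convolution kernels in $x$ with total mass 1. Hence
$$\int_{\mathbb R} h(e^{x+i\theta})\,dx=\int_{\mathbb R}\gamma_0(e^x)\,dx .$$
This is finite because $a(\tau)\ge\max\{\tau\|E\|,\|F\|/\tau\}$.

Integrating the Green function of the strip in $x$ gives $2\pi$ times the Green function of $-d^2/d\theta^2$ on $(-\pi/2,\pi/2)$. Explicitly,
$$\int_{\mathbb R}g(e^{x+i\theta},\xi)\,dx=2\Big(\frac\pi2-\theta\Big)\Big(\frac\pi2+\arg\xi\Big)\qquad\text{if }\arg\xi\le\theta. \tag{13}$$
Take $\theta=\pi/2-\delta$. Then (10) and (13) give
$$\int_{\arg\xi\le\pi/2-\delta}(\pi+2\arg\xi)\,d\mu(\xi)\le2\arctan(1/c)+O(\delta).$$
Letting $\delta\downarrow0$ and using the symmetry of $\mu$ yields $\pi\mu(\mathbb H)\le2\arctan(1/c)$. This proves (11).

*Area.* Integrate (11) against $d\beta/\beta$. The first term gives $\int\gamma_0(\tau)\,d\tau/\tau$. By (13), the second gives $(\pi^2/2)\,\nu((0,\infty))$. This proves (12).

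*Sharpness.* In (5) take scalars $E=F=\eta$ and $C=\sqrt{c^2-\eta^2}$, with $0<\eta<c$. Then $\det H_\beta=c^2$, so $a(\beta)\ge c$, with equality at $\beta=1$. Both $\gamma$ and $\gamma_0$ are invariant under $\beta\mapsto1/\beta$. For fixed $z=\eta\beta>0$,
$$H_\beta\to\begin{pmatrix}z&c\\-c&0\end{pmatrix}\qquad\text{as }\eta\to0 .$$

On the closed first quadrant define
$$u(z)=\tfrac12\big(z+\sqrt{z^2-4c^2}\big),\qquad f(z)=\log\big(1+1/u(z)\big),$$
using the branch with $u\sim z$ at infinity. The limits of $\gamma$ and $\gamma_0$ are $\operatorname{Re}f(z)$ and $\operatorname{Re}f(iz)$.

The function $f$ is holomorphic inside the quadrant, continuous on its closure, Lipschitz near 0, and $O(1/|z|)$ at infinity. Also $f(0)=\log(1-i/c)$. Cauchy's theorem for $f(z)/z$ gives
$$\operatorname{Re}\int_0^\infty\big(f(z)-f(iz)\big)\frac{dz}z=\operatorname{Re}\Big(\frac{i\pi}2f(0)\Big)=\frac\pi2\arctan\frac1c .$$
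Since $\gamma\ge\gamma_0$, Fatou's lemma applies on $\beta\ge1$. By symmetry, the lower limit of the left side of (12) as $\eta\to0$ is at least twice this value. ∎

For large $c$ we have $\gamma_0\le1/(2c^2)$ and $m_c\approx2/(\pi c)$. The tall peaks that Theorem 1 permits must therefore be very narrow.

*Corollary 3:* Suppose Assumptions 1 and 2 hold, and let $s>1$. The set $S$ of step sizes with
$$\gamma(\beta)\ge\tfrac12\log(1+c^{-2})+s\,m_c$$
satisfies $\int_Sd\beta/\beta\le4/(e^{s-1}-1)$.

*Proof:* The set $S$ is compact. Write $\int_Sd\beta/\beta=2\ell$ and assume $\ell>0$. The first term of (11) is at most $\frac12\log(1+c^{-2})$, so the second is at least $s\,m_c$ on $S$. Moreover,
$$g(e^x,e^{x'})=\log\coth\frac{|x-x'|}2\le\log\Big(1+\frac2{|x-x'|}\Big).$$
Integrating over $S$ and rearranging symmetrically gives
$$2\ell s\,m_c\le2m_c\int_0^\ell\log(1+2/x)\,dx\le2\ell\,m_c\big(1+\log(1+2/\ell)\big).$$
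Solving for $2\ell$ proves the claim. ∎

## V. A TWO-VARIABLE QP

We illustrate the results, and the need for Assumption 1, with
$$Q=\begin{pmatrix}3&5\\5&27\end{pmatrix},\qquad\mathcal Y=\{y:y_2\ge0\}. \tag{14}$$
The eigenvalues of $Q$ are 2 and 28, so $\beta^*=\sqrt{56}$. With $\mathcal V$ the first coordinate axis,
$$\det H_\beta=9,\qquad\operatorname{tr}H_\beta=\tfrac13(\beta+56/\beta).$$
The eigenvalues of $H_\beta$ are nonreal exactly when $4<\beta<14$. For other $\beta$, the larger one is at least 3, with equality only at 4 and 14.

For $q=(0,1)$, Assumption 1 holds, and (4) gives
$$\rho(\beta)^2=\frac{27}{30+\beta+56/\beta},\qquad4\le\beta\le14 .$$
There are two optimal step sizes, 4 and 14, both with rate $3/4$. The step size $\beta^*$, which minimizes the bound of [1], is a strict local *maximizer* of the true rate.

For $q=0$ the constraint is active with zero multiplier, and the behavior is different.

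*Theorem 3:* For the QP (14) with $q=0$,
$$\rho(\beta)=\frac{\beta}{\beta+2}\quad\text{if }4<\beta<14,\qquad\rho(\beta)\ge\frac34\quad\text{otherwise}.$$
Hence $\rho$ is discontinuous at 4, and its infimum $2/3$ is not attained.

*Proof:* The map (2) equals $M$ on $\{v_2\ge0\}$ and $T_\beta$ on $\{v_2\le0\}$. These two matrices have positive determinants and agree on the line $v_2=0$. So the map induces an orientation-preserving homeomorphism of the circle of rays.

The line $v_2=0$ is not an eigenline of $M$, and hence not of $T_\beta$. Each real eigenline of either matrix therefore has one ray in each open half-plane. All real eigenvalues are positive. Thus the fixed rays are the eigenrays of $M$ in the upper half-plane and the real eigenrays of $T_\beta$ in the lower one.

In particular the circle map has a fixed point, so every orbit of rays converges to a fixed ray. Then $\|v^{k+1}\|/\|v^k\|$ converges to the corresponding eigenvalue. Each such eigenvalue is attained by starting on its ray.

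It follows that $\rho(\beta)$ is the maximum of $\beta/(\beta+2)$ and the real eigenvalues of $T_\beta$. There are no real eigenvalues for $4<\beta<14$. For other $\beta$, one of them is at least $3/4$. ∎

This example also violates (9). Take $\beta=4$ and $\beta_2=4.1$, and let $\beta_1\downarrow4$. The right side tends to $\log(6.1/4.1)$, which exceeds $\log(4/3)\ge\gamma(4)$.

## VI. CONCLUSION

We have determined the limiting shapes of the asymptotic speed of ADMM, as a function of the step size, for strictly convex QPs with strict complementarity. Superharmonicity is the only restriction. When some constraint is active and the solution is not a vertex, the speed is a smoothed version of the proximal point guarantee plus a logarithmic potential of bounded mass, and the resulting area bound is sharp. Two questions remain open: which shapes occur in a prescribed dimension, and whether any area bound survives without strict complementarity.
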